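# An ε⁻⁴ lower bound for fixed points of three-block splitting with a convex loss and many binary layers, and a nearly matching algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Bian, Liu and Zhang train binary networks by coupling floating weights to binary weights with one learned scale per layer. Their splitting algorithm STAM has the rate $O(\epsilon^{-4})$. We determine how far this rate can be improved for the fixed-point residual controlled in their proof, when the gradient noise has variance at most $\sigma^2$. Let $L$ be the smoothness of the loss, $\lambda$ the coupling, $\gamma$ the splitting step, $\Delta$ the initial gap, and $\ell=\lambda L/(\lambda+L)$.

For $\gamma\ell\le1$ and small $\epsilon$, every randomized algorithm needs $\Omega(\gamma\ell^2\Delta\sigma^2\epsilon^{-4})$ stochastic gradients on some instance with a *strongly convex* loss. The instance has $\tilde O(\epsilon^{-2})$ layers, of widths $1$ and $\Theta(1/(\gamma\ell))$. Without quantization, such a loss needs only $\tilde O(\epsilon^{-2})$ gradients.

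We also give a new algorithm. For $\rho$-weakly convex losses, $\gamma\lambda\le1/2$, $\sigma>0$ and small $\epsilon$, it shows that the worst-case complexity over networks whose widths are $1$ or at least $1/(\gamma\ell)$ is $\tilde\Theta((\rho+\gamma\ell^2)\Delta\sigma^2\epsilon^{-4})$.

## 1 Introduction

### 1.1 Background

A binary network stores one sign for each weight (Courbariaux et al., 2015). Rastegari et al. (2016) improved its accuracy by giving each group of signs a common real scale. Training then has two sources of non-convexity: the loss and the set of admissible weights.

The cost of the first source is known. Finding an $\epsilon$-stationary point of a smooth non-convex loss takes order $\epsilon^{-4}$ stochastic gradients (Arjevani et al., 2023). For a convex loss, $\tilde O(\epsilon^{-2})$ suffice (Allen-Zhu, 2018; Foster et al., 2019). This paper measures the cost of the second source.

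### 1.2 Problem formulation and motivation

Divide the weights into layers of widths $n_1,n_2,\dots$, where a layer is any group that shares a scale. Put
$$Q=\prod_j\{sz:\ s\ge0,\ z\in\{-1,1\}^{n_j}\}.$$
A layer of width one is a full-precision parameter. Bian, Liu and Zhang (2022) consider the model
$$\min_{u\in Q,\ y}\ \Phi(u,y):=G(y)+\frac\lambda2\|u-y\|^2, \tag{1}$$
where $G$ is the loss. STAM takes a stochastic gradient step in $y$, followed by the Douglas–Rachford step
$$x^{t}=\frac{z^{t-1}+\gamma\lambda y^{t}}{1+\gamma\lambda},\qquad u^{t}\in\mathrm{Proj}_Q(2x^{t}-z^{t-1}),\qquad z^{t}=z^{t-1}+u^{t}-x^{t}. \tag{2}$$
Their step-size condition implies $\gamma\lambda<1/\sqrt5$. Their iteration bound contains a term of order at least $(L+\lambda)\Delta\sigma^2\epsilon^{-4}$, and they describe its exponent as optimal.

For $u\in Q$, define
$$P_\gamma(u)=\{p:\ u\in\mathrm{Proj}_Q(u-\gamma p)\},$$
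$$R_\gamma(u,y)=\|\nabla G(y)-\lambda(u-y)\|+\mathrm{dist}\big(\lambda(u-y),P_\gamma(u)\big). \tag{3}$$
The residual $R_\gamma$ vanishes exactly at the pairs $(u,y)$ that come from fixed points of noiseless STAM. The convergence proof of STAM bounds it (Lemma 2).

The final theorem of Bian et al. states a weaker criterion, based on the limiting normal cone. That criterion can be met without ever choosing a new sign pattern (Remark 1). We therefore ask how many stochastic gradients are needed to make $R_\gamma$ small.

### 1.3 The proposed algorithm and related work

Algorithm 1 chooses signs by a long projected gradient step and then optimizes the scales. At the end it enlarges the scales slightly and corrects the signs.

Let $G$ be $\rho$-weakly convex. Let $n_*$ be the smallest width greater than one, with $n_*=\infty$ if there is none. To *solve* a function means to find, by Lemma 3, a point where its gradient has norm at most $\tau$.

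> **Algorithm 1.**
>
> **Step 0.** Choose $\tau>0$ and set
> $$\bar\ell=\frac{\lambda(L+2\rho)}{\lambda+L+2\rho},\quad \mu=\max\Big\{\gamma\bar\ell^2,\ \frac{\lambda\rho}{2(\lambda+\rho)},\ \frac{\bar\ell}{n_*}\Big\},\quad K=\Big\lceil\frac{(\rho+\mu)\Delta}{\tau^2}\Big\rceil .$$
>
> **Step 1.** For $t=0,\dots,K-1$, put $G_t(y)=G(y)+\rho\|y-y^t\|^2$ and do the following.
>
> (a) Solve $G_t(y)+\frac\lambda2\|u^t-y\|^2$ to obtain $\tilde y$. Set
> $$q^0=\lambda(u^t-\tilde y),\qquad v\in\mathrm{Proj}_Q\Big(u^t-\frac{2q^0}{3\bar\ell}\Big),\qquad p^0=q^0+\frac{3\bar\ell}2(v-u^t).$$
>
> (b) Fix a sign vector of $v$. Let $\mathcal C\subset Q$ be the convex cone with these signs and arbitrary nonnegative scales, leaving layers of width one unrestricted. Solve
> $$G_t(y)+\min_{u\in\mathcal C}\Big\{\frac\lambda2\|u-y\|^2+\frac\mu2\|u-v\|^2\Big\}$$
> to obtain $y^{t+1}$. Let $u^{t+1}$ be the inner minimizer and $q=\lambda(u^{t+1}-y^{t+1})$.
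>
> (c) Record $B_t=\mu\|u^{t+1}-v\|^2+\|q-p^0\|^2/\bar\ell+\rho\|y^{t+1}-y^t\|^2$.
>
> **Step 2.** Take the round $t$ with the least $B_t$. Apply Lemma 4, with $h=\bar\ell/\mu$ and the vectors $p^0/\bar\ell$ and $q/\bar\ell$, to each layer of $u^{t+1}$ of width greater than one. Call the result $\hat u$. Solve $G_t(y)+\frac\lambda2\|\hat u-y\|^2$ to obtain $\hat y$, and output $(\hat u,\hat y)$.

Stationarity defined through a projection step appears in Beck and Eldar (2013) for sparsity and in Huang et al. (2021) for quantization. The latter also observe that normal-cone stationarity is vacuous on a finite set. For general non-convex regularizers, Xu et al. (2019) prove an $O(\epsilon^{-4})$ upper bound.

The closest lower bound is that of Arjevani et al. (2023), which builds on Carmon et al. (2020). Liu et al. (2025) treat affinely constrained composite problems. These bounds use a non-convex smooth term, so they do not give the exponent four for (1) when $G$ is convex.

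We borrow the chain of Carmon et al. and the Bernoulli masking of Arjevani et al. Our algorithm uses the recursive regularization of Allen-Zhu (2018), who also treats weakly convex losses by adding proximal terms. The new ingredients are the switch of Section 3.1 and the repair step of Lemma 4.

### 1.4 Contributions

- **Lower bound.** For $\gamma\ell\le1$ and small $\epsilon$, reaching $R_\gamma\le\epsilon$ takes $\Omega(\gamma\ell^2\Delta\sigma^2\epsilon^{-4})$ calls, even for a strongly convex loss and a known set $Q$. The number of layers grows as $\epsilon$ decreases.
- **Algorithm.** For $\gamma\lambda\le1/2$, bounded variance and small $\epsilon$, Algorithm 1 replaces the factor $L+\lambda$ in the $\epsilon^{-4}$ term by $\rho+\gamma\ell^2+\ell/n_*$, up to logarithms.
- **Optimality.** When the noise term dominates, the bounds agree up to logarithms over the networks with $n_*\ge1/(\gamma\ell)$. On this class, quantization costs as much as negative curvature of size $\gamma\ell^2$.

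Section 2 states the results, Section 3 constructs the hard instances, and Section 4 concludes. The proofs are in the appendices.

## 2 Gradient Estimator and Complexity

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides powers of logarithms of the parameters, but no dependence on the dimension.

### 2.1 Unbiased Gradient Estimator

**Assumption 1.**

- (a1) $G$ is bounded below and $\nabla G$ is $L$-Lipschitz.
- (a2) $G+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.
- (a3) The initial pair satisfies $u^0\in Q$ and $\Phi(u^0,y^0)-\inf G\le\Delta$.
- (a4) A call at any point $y$ uses fresh randomness and returns $\tilde\nabla G(y)$, where
$$\mathbb E\,\tilde\nabla G(y)=\nabla G(y),\qquad \mathbb E\|\tilde\nabla G(y)-\nabla G(y)\|^2\le\sigma^2 .$$

The choice $\rho=0$ gives convex losses, and $\rho=L$ gives all $L$-smooth losses. Condition (a4) is a special case of the expected smoothness condition used by Bian et al. Our lower bound therefore also applies under their condition.

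An algorithm knows $Q$ and all the parameters. It may be randomized and may do any computation between calls. It learns about $G$ only through (a4).

### 2.2 The Fixed-Point Residual

**Lemma 1.** *We have $p\in P_\gamma(u)$ if and only if, in every layer, $u$ can be written as $sz$ with $s\ge0$, $z_i=\pm1$ and*
$$\sum_i z_ip_i=0,\qquad z_ip_i\le s/\gamma\quad\text{for all }i. \tag{4}$$
*In particular, $p$ vanishes in layers of width one, and $P_\gamma(u)$ grows as $\gamma$ decreases.*

**Lemma 2.** *If $\gamma\lambda\le1$, the iterates (2) satisfy*
$$R_\gamma(u^t,y^t)\le\|\nabla G(y^t)+\lambda(y^t-x^t)\|+\|z^t-z^{t-1}\|/\gamma .$$

The two terms on the right are the quantities bounded in mean square in Section 2.3 and Appendix B of Bian et al.

**Remark 1.** The normal-cone criterion drops the inequalities in (4). For convex $G$ and small $\epsilon$, it can be met with $\tilde O(((L+\lambda)\Delta+\sigma^2)\epsilon^{-2})$ calls.

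To see this, let $E\subset Q$ be the subspace spanned by the sign vectors of the layers of $u^0$. Put $\nu=\epsilon^2/(8\Delta)$. Apply Lemma 3 with $\tau=\epsilon/4$ to
$$G(y)+\tfrac\lambda2\mathrm{dist}^2(y,E)+\tfrac\nu2\|y-y^0\|^2 .$$
The output satisfies $\nu\|y-y^0\|\le\tau+\sqrt{2\nu\Delta}=3\epsilon/4$. Hence $u=\mathrm{Proj}_E\,y$ gives $\|\nabla G(y)+\lambda(y-u)\|\le\epsilon$. Moreover, $y-u\in E^\perp$ is a limiting normal to $Q$ at $u$.

### 2.3 Complexity Analysis

The first lemma is a high-probability form of the result of Allen-Zhu (2018).

**Lemma 3.** *Let $f$ be $\nu$-strongly convex and $H$-smooth, with an estimator as in (a4) and initial gap at most $\Delta'$. With probability at least $1-\zeta$, a point with $\|\nabla f\|\le\tau$ can be found in $\tilde O(H/\nu+\sigma^2/\tau^2)$ calls. The dependence on $\Delta'$ and $1/\zeta$ is logarithmic.*

The next lemma is the source of the improvement. Here $s$ and $s'$ are the scales of a layer before and after Step 1(b).

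**Lemma 4 (Repair).** *Consider a layer of width $n\ge h\ge2$, with signs $z$ and scales $s,s'\ge0$. Suppose that $z_ip^0_i\le\frac32s$ for all $i$. Suppose also that $\bar g=\frac1n\sum_iz_iq_i$ satisfies one of the following:*

- *(i) $\bar g=(s-s')/h$;*
- *(ii) $s'=0$ and $\bar g\ge0$.*

*Then one can compute $\hat u$ and $p\in P_{1/h}(\hat u)$ such that*
$$\|\hat u-s'z\|+\|p-q\|\le C\Big(\frac{\sqrt n\,|s-s'|}{h}+\frac{\|q-p^0\|}{\sqrt h}\Big).$$

**Lemma 5.** *Let Assumption 1 hold and $\gamma\lambda\le1/2$. If both solves in round $t$ succeed, then*
$$cB_t\le\Phi(u^t,y^t)-\Phi(u^{t+1},y^{t+1})+\frac{C\tau^2}{\rho+\mu}.$$

We now state the main results. Recall that $\ell=\lambda L/(\lambda+L)$.

**Theorem 1 (Lower bound).** *Let $L,\lambda,\Delta>0$, $\sigma\ge0$ and $0<\gamma\le1/\ell$. Let $n\ge C/(\gamma\ell)$ be an integer, and let $\epsilon^2\le c\ell\Delta/n$. There is a set $Q$ with $\tilde O(\ell\Delta/(n\epsilon^2))$ layers, of widths $1$ and $n$, with the following property. For every algorithm that makes at most*
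$$c\,\frac{\ell\Delta}{n\epsilon^2}\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)$$
*calls, some instance satisfying Assumption 1 forces $R_\gamma\ge2\epsilon$ at the output with probability at least $3/4$. The loss of this instance is $\ell$-smooth and $(c\ell/n)$-strongly convex.*

The least admissible $n$ gives the bound $\Omega(\gamma\ell^2\Delta\sigma^2\epsilon^{-4})$. The condition number of the loss is then $O(1/(\gamma\ell))$, independently of $\epsilon$.

**Theorem 2 (Upper bound).** *Let Assumption 1 hold and $0<\gamma\lambda\le1/2$. Put $M=\rho+\gamma\ell^2+\ell/n_*$, and let $\epsilon^2\le M\Delta$. With $\tau=c\epsilon$, Algorithm 1 returns a pair with $R_\gamma\le\epsilon$, with probability at least $1-\zeta$, after*
$$\tilde O\Big(\frac{M\Delta\sigma^2}{\epsilon^4}+\frac{(L+\lambda)\Delta}{\epsilon^2}\Big)$$
*calls.*

**Corollary 1 (Optimal rate).** *Suppose that*
$$0<\gamma\lambda\le\tfrac12,\qquad \epsilon^2\le c(\rho+\gamma\ell^2)\Delta,\qquad \sigma^2\ge\frac{L+\lambda}{\rho+\gamma\ell^2}\,\epsilon^2 .$$
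*Consider all instances that satisfy Assumption 1 and $n_*\ge1/(\gamma\ell)$, with any number of layers. The worst-case number of calls needed to reach $R_\gamma\le\epsilon$ with probability $1/2$ is*
$$\tilde\Theta\Big(\frac{(\rho+\gamma\ell^2)\Delta\sigma^2}{\epsilon^4}\Big).$$

**Remark 2.** Theorem 1 allows $\gamma=1/\lambda$. If $u\in\mathrm{Proj}_Q(y)$, then $R_{1/\lambda}(u,y)=\|\nabla G(y)+\lambda(y-u)\|$. This is the stationarity measure of the BinaryRelax objective $G+\frac\lambda2\mathrm{dist}^2(\cdot,Q)$ of Yin et al. (2018). On the same instances, that problem therefore needs $\Omega(\ell^2\Delta\sigma^2/(\lambda\epsilon^4))$ calls.

## 3 Hard Instances

The construction uses binary layers to cancel the curvature of a strongly convex loss. A hidden non-convex chain then controls the remaining gradient.

We use an absolute integer constant $m$, fixed in Section 3.2, and set
$$P=2m+1,\qquad\delta=\frac1{20m},\qquad\alpha=\frac{\delta}{P+1}.$$
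Throughout this section the parameters are normalized so that
$$\lambda\ge2,\qquad\gamma\le1,\qquad n':=n-2\ge8P/\gamma. \tag{5}$$
Appendix B obtains the general case by rescaling.

### 3.1 A switch made from one layer

Let $\Psi(0)=0$ and
$$\Psi'(b)=\varphi(b):=\mathrm{sign}(b)\min\{|b|,P/n'\}+\alpha b/n'.$$
For a layer $y\in\mathbb R^n$ and an input $d\in\mathbb R$, define the jointly convex function
$$S(d;y)=\frac12(y_1-d)^2+\frac\alpha2y_2^2-(P+1)y_2+\sum_{i=3}^n\Psi(y_i).$$

The role of $S$ is as follows. If all the weights have magnitude $s$ and $y_2>0$, the terms after the first add up to about $-s=-|y_1|$. The layer therefore acts on $d$ like the concave function $-|d|$. A wrong sign of $y_1$ drives the scale so close to zero that (4) fails.

A *unit* consists of a layer $x$ of width one and $2m+1$ layers $y^{(-m)},\dots,y^{(m)}$ of width $n$. Its loss is
$$U=w^2+\sum_{r=-m}^mS(w-r;y^{(r)}),\qquad w=x/\sqrt n.$$
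On $[-m,m]$, the switches cancel the slope of $w^2$ up to a bounded error. Adding switches with staggered thresholds is an idea familiar from the hysteresis model of Preisach (1935).

### 3.2 The hidden chain

Take $T$ blocks of $k$ units. Give unit $i$ of block $j$ a hidden sign $\xi_{j,i}$. Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put $A_0=1$ and, for $1\le j\le T$,
$$A_j=\frac1k\sum_{i=1}^k\xi_{j,i}\tanh\frac{w_{j,i}}m,\qquad F_j=-c_1m^2k\,\psi(A_{j-1})(1+A_j).$$
Let $F=\sum_jF_j$.

In the variables $w$, we have $\|\nabla A_j\|\le1/(m\sqrt k)$ and $\|\nabla^2A_j\|\le1/(m^2k)$. Hence $\|\nabla_w^2F_j\|\le Cc_1$, with $C$ independent of $m$ and $k$. Each block occurs in at most two terms. We can thus fix $c_1\le1$, independently of $m$, so that $\|\nabla_w^2F\|\le1$. We then fix $m$ so that
$$c_1m\,\mathrm{sech}^2(2)\ge13. \tag{6}$$
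The loss is
$$G^\xi=F+\sum_{\text{units}}U.$$

Given $(u,y)$, let $p$ be a point of $P_\gamma(u)$ nearest to $\lambda(u-y)$. Put
$$q=\nabla G^\xi(y),\qquad e'=q-\lambda(u-y),\qquad e''=q-p.$$
Both $e'$ and $e''$ have norm at most $R_\gamma(u,y)$. Call a unit *accurate* if the restrictions of $e'$ and $e''$ to it both have norm at most $\delta/\sqrt n$. The quantities $w$ and $A_j$ are always evaluated at the floating weights $y$.

**Lemma 6.** *Assume (5). In an accurate unit, if $\xi\in\{-1,1\}$ and $\xi w\le m$, then*
$$\xi\,\frac{\partial U}{\partial w}\le12-2(|w|-m)_+ .$$

**Lemma 7.** *Assume (5).*

1. *$G^\xi$ is $(c/n)$-strongly convex and $\Lambda$-smooth, where $\Lambda\ge3$ is an absolute constant.*
2. *We have $G^\xi(0)-\inf G^\xi\le CkT$ and $\|\nabla_yF_j\|^2\le Ck/n$.*
3. *If $A_T(y)\le1/4$, then $R_\gamma(u,y)\ge\frac\delta4\sqrt{k/n}$ for every $u\in Q$.*

**Remark 3.** Layers of width one are not needed for the exponent four. Replace each by a layer of width $n$, let $w$ be its first weight, and let the loss ignore its other weights. In an accurate unit, (4) then gives $|\partial G^\xi/\partial w|\le\delta$, which is what the proof of Lemma 7(3) needs.

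The loss remains convex, and now $\|\nabla_yF_j\|^2\le Ck$. The proof of Theorem 1 then gives $\Omega(\ell\Delta\sigma^2/(n^2\epsilon^4))$ calls, with all layers of the same width.

## 4 Conclusion

For the residual that STAM controls, the exponent four cannot be improved on networks with many layers, even when the loss is strongly convex. The factor in front of $\epsilon^{-4}$ can be improved. Under the conditions of Corollary 1, its optimal value is $\rho+\gamma\ell^2$ up to logarithms.

This is a worst-case result over architectures. It does not determine the complexity for a bounded number of layers or for each prescribed list of widths. It also does not cover oracles that give exact loss values or that allow variance reduction by reusing samples.

## Appendix A. Proofs of Lemmas 1–7

**Proof of Lemma 1.** In a layer of width $n$,
$$\|sz-b\|^2=ns^2-2s\langle z,b\rangle+\|b\|^2 .$$
As in Rastegari et al. (2016), the points nearest to $b$ are therefore the vectors $sz$ with $z_ib_i\ge0$ for all $i$ and $s=\langle z,b\rangle/n$. Substituting $b=sz-\gamma p$ gives (4). ∎

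**Proof of Lemma 2.** By (2), $2x^t-z^{t-1}=x^t-\gamma\lambda(x^t-y^t)$. Hence
$$p=\lambda(x^t-y^t)+(u^t-x^t)/\gamma\in P_\gamma(u^t).$$
Its distance from $\lambda(u^t-y^t)$ is $(1/\gamma-\lambda)\|u^t-x^t\|$. The first term of (3) is at most $\|\nabla G(y^t)+\lambda(y^t-x^t)\|+\lambda\|u^t-x^t\|$. Add the two bounds and use $u^t-x^t=z^t-z^{t-1}$. ∎

**Proof of Lemma 3.** First consider locating the minimizer $y^*$ of a $\nu'$-strongly convex, $H'$-smooth function within distance $r$. A gradient step of length $1/H'$ with batch size $b$ satisfies
$$\mathbb E\|y^+-y^*\|^2\le\Big(1-\frac{\nu'}{H'}\Big)\mathbb E\|y-y^*\|^2+\frac{\sigma^2}{bH'^2}.$$
Take $b=1+\lfloor72\sigma^2/(H'\nu'r^2)\rfloor$. After $\tilde O(H'/\nu')$ steps, the mean squared error is at most $r^2/36$. The error is then at most $r/3$ with probability at least $3/4$.

Following Nemirovski and Yudin (1983), repeat this $O(\log(1/\zeta'))$ times. Select an output that lies within $2r/3$ of more than half of the outputs. It lies within $r$ of $y^*$ with probability at least $1-\zeta'$. The total cost is $\tilde O(H'/\nu'+\sigma^2/(\nu'r)^2)$.

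Now put
$$J=\lceil\log_2(H/\nu)\rceil,\qquad \nu_j=2^j\nu,\qquad r_j=\frac{\tau}{(3J+1)\nu_j},\qquad f_0=f.$$
For $j=0,\dots,J$, find $y_j$ within $r_j$ of the minimizer $y_j^*$ of $f_j$, starting from the previous output. Then set $f_{j+1}=f_j+\frac{\nu_j}2\|\cdot-y_j\|^2$. For $j\le J$, the function $f_j$ is $\nu_j$-strongly convex and $3H$-smooth. With $\zeta'=\zeta/(J+1)$, the cost is as claimed.

Proximal maps are nonexpansive, so $\|y_{j+1}^*-y_j^*\|\le r_j$. Hence $\|y_J^*-y_j\|\le3r_j$. Since $\nabla f_J(y_J^*)=0$,
$$\|\nabla f(y_J)\|\le Hr_J+\sum_{j<J}3\nu_jr_j\le\tau.\qquad∎$$

**Proof of Lemma 4.** Put
$$g_i=z_iq_i,\qquad E=\|q-p^0\|,\qquad\beta=\frac{|s-s'|}h+\frac E{\sqrt{hn}},\qquad\hat s=s'+112\beta .$$
Then $h\hat s\ge2s$ and $h\hat s\ge112E\sqrt{h/n}$.

Let $I=\{i:g_i>\frac78h\hat s\}$. For $i\in I$ we have $\frac32s\le\frac34h\hat s<\frac67g_i$, so $|q_i-p_i^0|>g_i/7$. Thus $\sum_{i\in I}g_i^2\le49E^2$. If $I$ is nonempty, then $E>0$ and
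$$\sum_{i\in I}g_i\le\frac{56E^2}{h\hat s}\le\frac{n\beta}2,\qquad \hat s\sqrt{|I|}\le\frac{8E}h\le8\sqrt n\,\beta. \tag{7}$$

Reverse the signs in $I$. By (7), this lowers the mean of the products $z_iq_i$ by at most $\beta$.

- In case (i), the new mean has absolute value at most $2\beta$, and we stop.
- In case (ii), the new mean is at least $-\beta$. While it is positive, reverse one more sign whose product is positive. Each reversal lowers the mean by
$$\frac{2g_i}n\le\frac{3s+2E}n\le3\beta,$$
where we used $n\ge h$ and $s'=0$.

Let $\hat z$ be the final signs and $a=\frac1n\sum_i\hat z_iq_i$. In both cases $|a|\le3\beta$. Set $\hat u=\hat s\hat z$ and $p=q-a\hat z$. Then
$$\sum_i\hat z_ip_i=0,\qquad \hat z_ip_i\le\tfrac78h\hat s+3\beta\le h\hat s .$$
So $p\in P_{1/h}(\hat u)$ by Lemma 1, and $\|p-q\|\le3\sqrt n\beta$.

In case (i), (7) gives $\|\hat u-s'z\|\le112\sqrt n\beta+2\hat s\sqrt{|I|}\le128\sqrt n\beta$. In case (ii), $\|\hat u-s'z\|=112\sqrt n\beta$. ∎

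**Proof of Lemma 5.** The parameters satisfy
$$\frac{\lambda\rho}{\lambda+\rho}\le\ell\le\bar\ell\le\min\{3\ell,\lambda\},\qquad\mu\le\bar\ell/2. \tag{8}$$
Put $\tau'=\lambda\tau/(\lambda+\rho)$. Since $\lambda\rho/(\lambda+\rho)\le2\mu$, we have
$$\frac{\tau'^2}{\bar\ell}\le\frac{\tau'^2}\mu\le\frac{3\tau^2}{\rho+\mu}. \tag{9}$$

The function $G_t$ is $\rho$-strongly convex and $(L+2\rho)$-smooth. Let
$$V(u)=\min_y\Big\{G_t(y)+\frac\lambda2\|u-y\|^2\Big\},$$
with minimizer $y(u)$. By the standard properties of Moreau envelopes, $V$ is convex and $\bar\ell$-smooth, and $\nabla V(u)=\lambda(u-y(u))$. The map $y(\cdot)$ is $\lambda/(\lambda+\rho)$-Lipschitz.

Whenever $\|\nabla G_t(y)-\lambda(u-y)\|\le\tau$, strong convexity gives
$$\begin{gathered}\|y-y(u)\|\le\frac\tau{\lambda+\rho},\qquad\|\lambda(u-y)-\nabla V(u)\|\le\tau',\\ G_t(y)+\frac\lambda2\|u-y\|^2\le V(u)+\frac{\tau^2}{2(\lambda+\rho)}.\end{gathered} \tag{10}$$
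This applies to $(u^t,\tilde y)$. It also applies to $(u^{t+1},y^{t+1})$, because the objective of Step 1(b) has gradient $\nabla G_t(y^{t+1})-q$ at $y^{t+1}$.

*Step 1(a).* Let $d=v-u^t$. The projection gives $\langle q^0,d\rangle+\frac34\bar\ell\|d\|^2\le0$. Therefore
$$V(u^t)-V(v)\ge\frac{\bar\ell}4\|d\|^2-\tau'\|d\|\ge\frac{\bar\ell}8\|d\|^2-\frac{2\tau'^2}{\bar\ell}. \tag{11}$$

*Step 1(b).* The inner minimizer satisfies
$$\langle q+\mu(u^{t+1}-v),\,u-u^{t+1}\rangle\ge0\qquad\text{for all }u\in\mathcal C. \tag{12}$$
Take $u=v$, and put $D=\|\nabla V(v)-\nabla V(u^{t+1})\|$. Convexity and smoothness of $V$, together with (10), give
$$\begin{aligned}V(v)-V(u^{t+1})&\ge\langle\nabla V(u^{t+1}),v-u^{t+1}\rangle+\frac{D^2}{2\bar\ell}\\&\ge\frac\mu2\|u^{t+1}-v\|^2-\frac{\tau'^2}{2\mu}+\frac{D^2}{2\bar\ell}.\end{aligned} \tag{13}$$

*Combining the steps.* The triangle inequality gives $\|q-p^0\|\le2\tau'+D+\frac52\bar\ell\|d\|$. Also $V(u^t)\le\Phi(u^t,y^t)$, and (10) gives
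$$\Phi(u^{t+1},y^{t+1})+\rho\|y^{t+1}-y^t\|^2\le V(u^{t+1})+\frac{\tau^2}{2(\lambda+\rho)}.$$
Add this to (11) and (13). Bounding the error terms by (8) and (9) proves the lemma. ∎

**Proof of Lemma 6.** We first analyze one switch of the unit. Let its input be $d$, and write its quantized weights as $sz$, as in (4). On this layer, $\|e'\|_1\le\delta$ and $\|e''\|_1\le\delta$.

*Removing the floating weights.* With $d$ fixed, $q_i=\varphi_i(y_i)$ for the increasing functions
$$\varphi_1(b)=b-d,\qquad\varphi_2(b)=\alpha b-P-1,\qquad\varphi_i=\varphi\quad(i\ge3).$$
Moreover, $y_i=sz_i-(q_i-e_i')/\lambda$. Let $q_i^*$ be the solution of $q_i^*=\varphi_i(sz_i-q_i^*/\lambda)$. Monotonicity gives $|q_i-q_i^*|\le|e_i'|$. Put $f_i=z_iq_i^*$. By (4),
$$\Big|\sum_if_i\Big|\le2\delta,\qquad f_1\le s/\gamma+2\delta. \tag{14}$$

Solving for $q^*$ gives
$$f_1=\frac\lambda{\lambda+1}(s-z_1d),\qquad f_2=\frac\lambda{\lambda+\alpha}\big(\alpha s-z_2(P+1)\big),\qquad f_i=\varphi(s_0)\quad(i\ge3),$$
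where $s_0+\varphi(s_0)/\lambda=s$. Since $0\le\varphi(s_0)\le2s_0$ and $\lambda\ge2$, we have $s/2\le s_0\le s$. Using (14) and $\alpha(P+1)=\delta$, we obtain
$$|f_1-z_2(P+1)+\Gamma|\le3\delta, \tag{15}$$
where $\Gamma=n'\varphi(s_0)+\frac{\lambda\alpha s}{\lambda+\alpha}$ satisfies
$$\min\{n's/2,P\}\le\Gamma\le P+2\alpha s .$$

*The two signs of the second weight.*

- If $z_2=-1$, then (15) gives $f_1<-P$.
- If $z_2=1$, then (15) gives $f_1\ge1-2\alpha s-3\delta$. Suppose that $s<2P/n'$. Then $s<\gamma/4$ by (5), so $f_1\ge1-5\delta\ge3/4$. But (14) gives $f_1\le1/4+2\delta$, a contradiction. Hence $s\ge2P/n'$, so $\Gamma\ge P$ and $f_1\le1+3\delta$.

In both cases $f_1\le1+3\delta$, and therefore $s-z_1d\le2$. It follows that $s\le|d|+2$, and that $z_1=\mathrm{sign}(d)$ when $|d|>2$.

If $|d|\le2m=P-1$, then $f_1\ge-|d|>-P$. This forces $z_2=1$. Also $s\le P+1$, so $|f_1-1|\le5\delta$. Returning from $q_1^*$ to $q_1$, we have proved
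$$z_1q_1\le1+4\delta\ \text{ for all }d,\qquad|q_1-z_1|\le6\delta\ \text{ if }|d|\le2m. \tag{16}$$

*Summing the switches.* We have $\partial U/\partial w=2w-\sum_rq_1^{(r)}$ and $6\delta(2m+1)\le1$.

Suppose that $|w|\le m$. Then $\sum_r\mathrm{sign}(w-r)$ differs from $2w$ by at most $1$. At most five thresholds satisfy $|w-r|\le2$. By (16),
$$|\partial U/\partial w|\le1+10+1=12.$$

Suppose that $\xi w<-m$. Every input $w-r$ has the sign of $w$. Use the first part of (16) when $|w-r|>2$, and the second part otherwise. This gives $\mathrm{sign}(w)\,q_1^{(r)}\le1+6\delta$ for all $r$. Hence
$$\xi\,\partial U/\partial w\le-2|w|+2m+2.$$
The two cases prove the lemma. ∎

**Proof of Lemma 7.** *Part 1.* The clipped part of $\varphi$ is the derivative of a convex, $1$-smooth function. Remove these functions from $G^\xi$. The remainder is $C^2$, and its Hessian is bounded by an absolute constant.

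Since $\|\nabla_w^2F\|\le1$, the second derivative of the remainder in a direction $\dot y$ is at least
$$\sum_{\text{units}}\Big[\dot w^2+\sum_r\Big((\dot y_1^{(r)}-\dot w)^2+\alpha(\dot y_2^{(r)})^2+\frac\alpha{n'}\sum_{i\ge3}(\dot y_i^{(r)})^2\Big)\Big].$$
Here $\dot w^2=\dot x^2/n$, and $m$ and $\alpha$ are absolute constants. So the expression is at least $(c/n)\|\dot y\|^2$.

*Part 2.* Each unit has $U(0)\le C$ and $\inf U\ge-C$. Also $|F|\le CkT$ and $\|\nabla_wF_j\|^2\le Ck$. The substitution $w=x/\sqrt n$ divides the last bound by $n$.

*Part 3.* Let $j$ be the first index with $A_j<1/2$. Then $\psi(A_{j-1})=1$. At least $k/8$ units of block $j$ satisfy $\xi w\le m$, since otherwise $A_j\ge\frac78\tanh1-\frac18>\frac12$.

Fix such a unit. Because $\psi'\ge0$ and all $A_i\ge-1$,
$$\xi\,\frac{\partial F}{\partial w}\le-c_1m\,\mathrm{sech}^2(w/m).$$
Suppose the unit is accurate. If $|w|\le2m$, Lemma 6 and (6) give $\xi\,\partial G^\xi/\partial w\le12-13=-1$. If $|w|>2m$, they give $\xi\,\partial G^\xi/\partial w\le12-2m\le-1$.

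The entry of $p$ at $x$ is zero. So the entry of $e''$ at $x$ has magnitude at least $1/\sqrt n$, which contradicts accuracy. At least $k/8$ units are therefore inaccurate, and
$$2R_\gamma(u,y)^2\ge\|e'\|^2+\|e''\|^2\ge\frac{k\delta^2}{8n}.\qquad∎$$

## Appendix B. Proofs of Theorems 1 and 2 and Corollary 1

**Proof of Theorem 1.** *The estimator.* Let $J=\max\{j\ge0:A_j(y)>1/4\}$ and $F_{T+1}=0$. Then $\nabla F_j(y)=0$ for $j\ge J+2$. For $\omega\sim\mathrm{Bernoulli}(\pi)$, define
$$\tilde\nabla G^\xi(y)=\sum_{\text{units}}\nabla U+\sum_{1\le j\le J}\nabla F_j+\frac\omega\pi\nabla F_{J+1}.$$
This estimator is unbiased. By Lemma 7, its variance is at most $C(k/n)(1-\pi)/\pi$.

*The last block stays hidden.* Put
$$N=\lfloor T/(8\pi)\rfloor,\qquad k=\lceil32\log(8T(N+1))\rceil.$$
Draw the hidden signs independently and uniformly. Consider an algorithm that makes $N$ calls, and regard its floating output as query $N+1$. Let $b_t$ be the number of calls before query $t$ that have $\omega=1$.

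Define an auxiliary run in which, at query $t$, the maximum defining $J$ is restricted to $j\le b_t$. The reply then depends only on the query, on $\omega$, and on the signs of the first $b_{t+1}$ blocks.

Condition on the random seed of the algorithm and on all the variables $\omega$. By induction, query $t$ of the auxiliary run depends only on the signs of the first $b_t$ blocks. For $j>b_t$, Hoeffding's inequality therefore gives
$$\Pr\{A_j>1/4\text{ at query }t\}\le e^{-k/32}.$$
With probability at least $7/8$, none of these at most $T(N+1)$ events occurs. In that case the auxiliary run coincides with the true run.

Markov's inequality gives $\Pr\{b_{N+1}\ge T\}\le N\pi/T\le1/8$. So the output has $A_T\le1/4$ with probability at least $3/4$. By averaging, the same holds for some fixed $\xi$. On this event, Lemma 7 gives $R_\gamma\ge\frac\delta4\sqrt{k/n}$.

*Rescaling.* Put
$$\theta=\frac\ell\Lambda,\qquad a=\frac{8\epsilon}{\theta\delta}\sqrt{\frac nk},\qquad G(y)=\theta a^2G^\xi(y/a),\qquad u^0=y^0=0 .$$
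The loss $G$ is $(c\ell/n)$-strongly convex and $\ell$-smooth, hence also $L$-smooth.

Since $Q$ is a cone, the residual of $(u,y)$ equals $\theta a$ times the residual of $(u/a,y/a)$ for $G^\xi$ with coupling $\lambda/\theta$ and step $\gamma\theta$. These parameters satisfy (5), because $\lambda\ge\ell$, $\gamma\ell\le1$ and $n\ge C/(\gamma\ell)$. The lower bound on the residual becomes $2\epsilon$.

The initial gap is at most $C\theta a^2kT\le C_1n\epsilon^2T/\ell$. The variance is at most $C_2\epsilon^2(1-\pi)/\pi$. The constants $C_1$ and $C_2$ are absolute, and neither bound depends on $k$. Choose
$$T=\Big\lfloor\frac{\ell\Delta}{C_1n\epsilon^2}\Big\rfloor\ge1,\qquad\pi=\frac{C_2\epsilon^2}{C_2\epsilon^2+\sigma^2}.$$
Then Assumption 1 holds, and $T/(8\pi)$ is at least the number of calls in the theorem. The number of layers is $(2m+2)kT$. ∎

**Proof of Theorem 2.** By (8), $M/2\le\rho+\mu\le CM$. Give each of the $2K+1$ solves the failure probability $\zeta/(2K+1)$, and work on the event that all of them succeed.

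*Accuracy.* Sum Lemma 5 over the rounds and use $\Phi\ge\inf G$. The selected round satisfies
$$B_t\le\frac{C\tau^2}{\rho+\mu}. \tag{17}$$

Put $h=\bar\ell/\mu$. Then $2\le h\le n_*$ and $1/(h\bar\ell)\ge\gamma$. By construction, $p^0\in P_{2/(3\bar\ell)}(v)$.

In a layer of width greater than one, write $v=sz$ and $u^{t+1}=s'z$. Lemma 1 gives $z_ip_i^0/\bar\ell\le\frac32s$. If $s=0$, then $p^0=0$ in this layer, so the choice of $z$ does not matter. Condition (12) shows that $q/\bar\ell$ satisfies case (i) of Lemma 4 when $s'>0$, and case (ii) when $s'=0$.

In a layer of width one, keep $\hat u=u^{t+1}$ and take $p=0$. There (12) gives $q=\mu(v-u^{t+1})$.

Summing squares over the layers, we obtain $p\in P_\gamma(\hat u)$ with
$$\bar\ell\|\hat u-u^{t+1}\|+\|p-q\|\le C\Big(\mu\|u^{t+1}-v\|+\frac{\|q-p^0\|}{\sqrt h}\Big)\le C\sqrt{\mu B_t}\le C\tau .$$
By (10) and the smoothness of $V$,
$$\|\lambda(\hat u-\hat y)-p\|\le2\tau'+\bar\ell\|\hat u-u^{t+1}\|+\|q-p\|\le C\tau.$$
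By (8), (10), (17) and the Lipschitz bound on $y(\cdot)$,
$$\rho\|\hat y-y^t\|\le2\tau+\frac{\lambda\rho}{\lambda+\rho}\|\hat u-u^{t+1}\|+\sqrt{\rho B_t}\le C\tau.$$
Hence $\|\nabla G(\hat y)-\lambda(\hat u-\hat y)\|\le\tau+2\rho\|\hat y-y^t\|\le C\tau$. Thus $R_\gamma(\hat u,\hat y)\le C\tau\le\epsilon$.

*Cost.* The inner minimum in Step 1(b) is the Moreau envelope of a $\mu$-strongly convex function. It is $\lambda$-smooth and $(\mu/2)$-strongly convex, and its gradient is known exactly. So every solved function is $C(L+\lambda)$-smooth and $cM$-strongly convex, and its estimator has variance at most $\sigma^2$.

It remains to bound the initial gaps. As long as the earlier solves have succeeded, Lemma 5 and $\epsilon^2\le M\Delta$ give $\Phi(u^t,y^t)-\inf G\le C\Delta$. Then (11) gives $\bar\ell\|v-u^t\|^2\le C\Delta$, and the repair bound gives $\bar\ell\|\hat u-u^{t+1}\|^2\le C\Delta$. Start the solves of round $t$ at $y^t$, and the final solve at $y^{t+1}$. All initial gaps are then at most $C\lambda\Delta/\ell$.

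By Lemma 3, each solve costs $\tilde O((L+\lambda)/M+\sigma^2/\epsilon^2)$ calls. There are $O(M\Delta/\epsilon^2)$ solves. ∎

**Proof of Corollary 1.** If $n_*\ge1/(\gamma\ell)$, then $\rho+\gamma\ell^2\le M\le2(\rho+\gamma\ell^2)$. Under the condition on $\sigma$, the first term in Theorem 2 dominates. This gives the upper bound.

If $\gamma\ell^2\ge\rho$, the lower bound is Theorem 1 with the least admissible $n$.

If $\rho>\gamma\ell^2$, we need the bound $\Omega(\rho\Delta\sigma^2\epsilon^{-4})$, which is due to Arjevani et al. (2023). Its probability form also follows from our construction. Delete the switches, take $n=1$, and set $U=(|w|-m)_+^2$. The inequality of Lemma 6 then holds at every point, without (5). Parts 2 and 3 of Lemma 7 follow as before.

Repeat the proof of Theorem 1 with $\theta=\rho/\Lambda$. The resulting loss is $\rho$-smooth, so it satisfies (a1) and (a2). The number of blocks $T$ is of order $\rho\Delta/\epsilon^2$, which gives the required bound. ∎
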